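# How Much a Proxy Is Worth: A Worst-Case Storage Law for Chance-Constrained Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning can be posed as a chance constraint: samples of different classes should be matched with very small probability. Proxies are believed to help, but memory limits their number. We determine, up to one logarithmic factor, the worst-case exchange rate between memory and data on unseen classes.

Suppose that a network is learned from $n$ classes within a family of at most $2^w$ maps with $D$-bit embeddings, one of which is accurate. The deployed system may keep $b$ further bits. For $D\ge C\log^3 n$ and $7\le w\le n/C$, the smallest expected false accept rate that can be guaranteed at false reject rate $1/10$ lies between
$$\frac{c\,w}{n\,m\log n}\qquad\text{and}\qquad\frac{C\,w}{n\,m},\qquad\text{where } m=\min\{\lceil b/D\rceil,n\}.$$
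The upper bound is attained by training on alternating batches of anchors and keeping fewer than $m$ embeddings as proxies at test time. The lower bound holds for every use of the $b$ bits. Thus a plain table of proxies is a nearly optimal data structure, and a learned verifier may have to be far larger than an ideal one. For retrieval by pairwise scores, the largest gallery that can be served has size $nm/w$, up to the same factor. The results are statistical, and we do not bound training time.

## 1. Introduction

Deep metric learning (DML) trains an embedding in which distance decides whether two samples share a class. Gürbüz, Can and Alatan [14] write this goal as a chance constraint and ask what is gained from additional proxies. They bound the generalization error by the covering radius of the proxies and observe that memory prevents using arbitrarily many. Their method therefore re-initializes a small set of proxies repeatedly. The analysis concerns the training classes and gives no lower bounds, so the value of one more proxy remains undetermined.

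The question is most pressing on unseen classes, where the constraint is severe. Retrieval among $G$ classes calls for a false accept rate of about $1/G$, and $G$ may far exceed the number $n$ of training classes. The obstacle is the *hub*, a sample that matches many others. Hubs of total mass $1/n$ can be absent from the training set and still cause false accepts at rate $1/n$.

We show that proxies remove this obstacle at a definite price. If $m$ proxies are kept at test time, then $n$ training classes control the false accept rate as well as about $nm$ independent negative pairs would. The proxies detect hubs that training never saw, at a small cost in false rejects.

Our main result is the converse. For binary embeddings of length $D\gtrsim\log^3n$, no system that keeps $mD$ bits improves on this by more than a factor $O(\log n)$ in the worst case. The bits may hold trained proxies, a compressed index, or a second network. Hence, for a network of $w$ bits and a target false accept rate $\varepsilon$ with $w/n^2\lesssim\varepsilon\lesssim w/(n\log n)$, the worst-case requirement is
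$$(\text{stored bits})\times(\text{training classes})\;\approx\;\frac{(\text{network bits})\times(\text{embedding bits})}{\varepsilon},$$
up to a factor $O(\log n)$. Corollary 5.4 gives the precise statement.

## 2. Related Work

Our contributions are *i)* a learner whose false accept bound improves linearly with the number of stored proxies, *ii)* a nearly matching lower bound against arbitrary stored information, *iii)* the resulting limit on gallery size, and *iv)* a separation between fixed and alternating anchors.

**Proxy-based DML.** Proxies were introduced in [20]. Several proxies per class are used in [21], a memory of past embeddings in [25], and re-initialized proxies in [14]. We take the chance constrained formulation and the alternation of anchors from [14]. These methods discard their proxies after training. Ours are also used at test time, which our lower bound shows to be essential in the worst case.

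**Generalization for pairs.** Robustness arguments [4] and $U$-process bounds [10] measure sample size by the number of points. The closest formulation to ours is that of Vogel, Bellet and Clémençon [24]. For a fixed set of classes, they maximize true accepts under a false accept constraint, which they meet up to an additive error of order $n^{-1/2}$. For a fixed embedding, Fogliato, Patil and Perona [13] study how dependence among pairs affects confidence intervals. Khazem [16] gives distribution-free false accept control with identities as the sampling unit. Our subject is how the attainable rate depends on storage.

**Hubs and cohorts.** Hubs are familiar in biometrics [11] and nearest neighbor search [22]. Comparing test samples with a stored cohort is an established remedy [3, 5], and gains from it are also reported in [16]. Our decoder belongs to this tradition. Using a few vertices to expose the dense part of a graph goes back to Kleitman and Winston [17]. Our exchangeability argument follows the leave-one-out analysis of scenario programs [8].

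**Lower bounds on model size.** Large models are necessary for robust interpolation [7], and memorization is necessary for some classification tasks [6]. Row sampling is a nearly optimal sketch for itemset frequencies [19]. Like [6], we bound the information that a learned model holds about hidden centers. Each of our samples mixes many centers, and we separate their contributions with the entropic Brascamp–Lieb inequality [9, 18].

## 3. Notation and Problem Definition

We use the latent class model [2]. A *class* is a distribution on a sample space $\mathcal X$, and classes are drawn independently from an unknown distribution $p$. A *positive pair* consists of two independent samples of one random class. Let $\mu$ be the law of a single sample. A *negative pair* comes from two independent classes and has law $\mu\otimes\mu$. The training set $S=((x_i,x_i'))_{i\in[n]}$ consists of $n$ independent positive pairs.

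We are given embedding functions $f(\cdot;\theta):\mathcal X\to\mathbb R^D$ for $\theta\in\Theta$, and a threshold $\beta\ge0$. We say that $\theta$ *matches* $x$ and $x'$ if $\|f(x;\theta)-f(x';\theta)\|_2\le\beta$.

The family has *capacity* $w\ge1$ if it induces at most $2^w$ match graphs on any $4n$ points. This holds if $|\Theta|\le2^w$. By Sauer's lemma, it also holds with $w=O(V\log n)$ if the match relations have VC dimension $V\ge 1$.

A *learner* maps $S$ to a parameter $\hat\theta\in\Theta$ and a table $s$. It comes with a *decoder*, fixed before training, which scores or accepts a pair as a function of
$$x,\quad x',\quad f(x;\hat\theta),\quad f(x';\hat\theta),\quad s.$$
Both may be randomized and computationally unbounded. A *$b$-bit learner* has $s\in\{0,1\}^b$. The decoder sees the raw inputs and may ignore $\hat\theta$, so every pairwise model describable in $b$ bits is covered. For $b\ge1$ we write
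$$m_b=\min\{\lceil b/D\rceil,\,n\}.$$

The probability of accepting a fresh negative pair is denoted $\mathrm{FAR}$, and that of rejecting a fresh positive pair is denoted $\mathrm{FRR}$. The rates of the plain matching rule are $\mathrm{FAR}(\theta)$ and $\mathrm{FRR}(\theta)$. The benchmark is the chance constrained problem
$$\min_{\theta\in\Theta}\ \mathrm{FRR}(\theta)\quad\text{subject to}\quad\mathrm{FAR}(\theta)\le\varepsilon. \tag{3.1}$$

For retrieval, a positive pair supplies a query and its mate, and $G$ distractors are drawn independently from $\mu$. The decoder scores each of the $G+1$ candidates against the query, and ties are broken at random. We write $\mathrm{Err}_G$ for the probability that the mate is not ranked first. Using acceptance as the score gives
$$\mathrm{Err}_G\le\mathrm{FRR}+G\cdot\mathrm{FAR}. \tag{3.2}$$

Expectations of these rates are over training. Logarithms are natural, $c$ and $C$ are positive absolute constants, and measurability is assumed throughout.

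## 4. Method

Counting the violated negative pairs in a batch is unreliable, because a single hub can create many of them. We count *disjoint* violations instead. This count concentrates under every distribution, and a table of proxies converts it into a false accept guarantee. All proofs are in the appendix.

### 4.1. Enforcing the Chance Constraint with Proxies

Fix $\theta$ and $m\ge0$, and put $q=m+2$. The proxies $\rho_1,\dots,\rho_m$ are the embeddings of $m$ independent samples from $\mu$.

> **Algorithm 1: Proxy decoder**
>
> 1. List $f(x;\theta),f(x';\theta),\rho_1,\dots,\rho_m$ in uniformly random order.
> 2. Scan the pairs at distance at most $\beta$ by increasing distance, breaking ties lexicographically by position.
> 3. Keep a pair if neither of its members belongs to a pair kept earlier.
> 4. Accept if the pair formed by $x$ and $x'$ is kept.

A hub tends to be paired with a proxy and is then rejected. Let $\bar\nu(\theta)$ be the expected maximum number of disjoint matched pairs among $q$ independent samples from $\mu$.

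**Lemma 4.1.** *On average over the proxies, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{FAR}\le\frac{\bar\nu(\theta)}{\binom q2},\qquad \mathbb E\,\mathrm{FRR}\le\mathrm{FRR}(\theta)+\frac{4\bar\nu(\theta)}{m+1}.$$

### 4.2. Reducing the Constraint to Batches

Let $q\le n$. Form $T=\lfloor n/q\rfloor$ disjoint batches of size $q$ from $x_1,\dots,x_n$. The members of a batch serve as anchors for each other, so the anchors change with every batch. The number of pairs within batches is
$$N=T\binom q2\ge\frac{n(m+1)}4 .$$

Let $\nu(\theta;S)$ be the maximum number of disjoint within-batch pairs that $\theta$ matches. Let $R(\theta;S)$ be the number of positive training pairs that it fails to match. We add a formal parameter $\bot$ that matches nothing, so that $\nu(\bot;S)=0$ and $R(\bot;S)=n$.

**Proposition 4.2.** *Let the family have capacity $w$, and let $S'$ be an independent copy of $S$.*

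*(i) If $\mathrm{FAR}(\theta)\le\varepsilon$ and $k\ge N\varepsilon$, then $\mathbb P(\nu(\theta;S)>k)\le e^{-(\sqrt k-\sqrt{N\varepsilon})^2}$.*

*(ii) For $F\in\{\nu,R\}$ and every $\hat\theta\in\Theta\cup\{\bot\}$ computed from $S$,*
$$\sqrt{\mathbb E F(\hat\theta;S')}\le\sqrt{\mathbb EF(\hat\theta;S)}+10\sqrt w .$$

### 4.3. Solving the Constrained Problem

> **Algorithm 2: Training**, with level $\varepsilon\ge0$ and $\delta\in(0,1)$
>
> 1. Set $k=\big(\sqrt{N\varepsilon}+\sqrt{\log(1/\delta)}\big)^2$.
> 2. Choose $\hat\theta\in\Theta\cup\{\bot\}$ minimizing $R(\theta;S)$ subject to $\nu(\theta;S)\le k$.
> 3. Store the embeddings of one sample from each of $m$ further classes.
> 4. Decode with Algorithm 1, or reject every pair if $\hat\theta=\bot$.

**Theorem 4.3.** *Let the family have capacity $w$, and let $0\le m\le n-2$. Put*
$$\bar\varepsilon=\left(\sqrt\varepsilon+\frac{10\sqrt w+\sqrt{\log(1/\delta)}}{\sqrt N}\right)^{2}.$$
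*For every distribution, Algorithm 2 has $\mathbb E\,\mathrm{FAR}\le\bar\varepsilon$. Moreover, for every $\theta^*$ that is feasible in (3.1),*
$$\mathbb E\,\mathrm{FRR}\le\Big(\sqrt{\mathrm{FRR}(\theta^*)+\delta}+10\sqrt{w/n}\Big)^2+2(m+2)\bar\varepsilon .$$

The first bound has the form that $N\asymp n(m+1)$ independent negative pairs would give. For fixed $\delta$, the constraint is met up to a constant factor once $n(m+1)\gtrsim w/\varepsilon$. When $n(m+1)\asymp w/\varepsilon$, the last term of the second bound is $O(w/n)$.

### 4.4. Implementation Details

**Storage.** The table holds $m$ embeddings and a flag for $\bot$. For embeddings in $\{0,1\}^D$, this is $mD+1$ bits. Theorem 4.3 itself allows real embeddings and needs no margin or Lipschitz condition.

**Computation.** The decoder runs in time polynomial in $m$ and $D$. Step 2 of Algorithm 2 is an empirical risk minimization, which we assume is solved exactly.

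## 5. Worst-Case Study

We now show that no use of the table does much better. In our construction, the codes that can act as hubs are listed in a hidden dictionary. A decoder needs a constant amount of information about an entry to tell the corresponding hub from a true mate. Every ordinary class lies close to about $D/\log n$ entries at once, and this overlap produces the factor $D$ in the law.

### 5.1. Setup

Let $n\ge C$, $D\ge C\log^3n$ and $b\ge1$. Let $1\le\kappa\le w\le n$ be integers. With $C_1$ a large absolute constant, set
$$L=\log n,\qquad D_0=\lfloor D/3\rfloor,\qquad J=\Big\lfloor\frac{D_0}{800L}\Big\rfloor,\qquad\gamma=J^{-1/2},$$
$$K=2^\kappa,\qquad d=\lfloor w/\kappa\rfloor,\qquad h=\frac d{100n},\qquad M=\lceil C_1m_bL\rceil .$$
For a real vector $v$, let $\operatorname{sgn}v$ be the binary vector marking its positive coordinates.

**Embedding functions.** A sample has three parts:

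- a *code* $z\in\{0,1\}^{D_0}$;
- a *tag* $(a,\tau)\in[d]\times[K]$;
- a *mask* $r\in\{0,1\}^{D-D_0}$.

For $\theta\in\Theta=[K]^d$, put
$$f(x;\theta)=\big(z,\ \mathbb 1(\tau=\theta_a)\,r\big),\qquad\beta^2=\frac{D_0}\pi\arccos\frac{3\gamma}4 .$$
There are at most $2^w$ maps, and they do not depend on $b$. Each is linear in the sparse encoding $(z,\,e_{a,\tau}\otimes r)$ of the input.

**Hidden parameters.** Draw $\theta^*$ uniformly from $\Theta$. Independently, draw a dictionary $g=(g_{j,i})_{j\in[J],\,i\in[M]}$ of independent standard Gaussian vectors in $\mathbb R^{D_0}$. Together they define a distribution over two kinds of classes.

**Ordinary classes** have probability $1-h$. Draw independent uniform indices $i_j\in[M]$ and signs $\sigma_j\in\{\pm1\}$ for $j\in[J]$, and a standard Gaussian vector $\xi$. Put
$$v=\gamma\sum_{j\in[J]}\sigma_jg_{j,i_j},\qquad v'=\gamma v+\sqrt{1-\gamma^2}\,\xi .$$
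The class is uniform on two samples $y$ and $y'$, with codes $\operatorname{sgn}v$ and $\operatorname{sgn}v'$. Their tags and masks are independent and uniform.

**Hub classes** have probability $h$. Draw $j,i,\sigma,a$ uniformly. The class is a single sample with code $\operatorname{sgn}(\sigma g_{j,i})$, tag $(a,\theta^*_a)$ and a uniform mask. This hub is *attached* to an ordinary class if $(i,\sigma)=(i_j,\sigma_j)$.

### 5.2. Results

We call the distribution *good* if
$$\mathrm{FAR}(\theta^*)\le n^{-4}\qquad\text{and}\qquad\mathrm{FRR}(\theta^*)\le2^{1-\kappa}+n^{-4}.$$
On a good distribution, one member of the family attains these rates with no table at all.

**Lemma 5.1.** *The distribution is good with probability at least $1-4n^{-6}$.*

Now draw the hidden parameters, train a $b$-bit learner, and draw a fresh ordinary class $(y,y')$. Let $u$ be a hub conditioned to be attached to that class. Let $y''$ be a second mate, generated from $v$ in the same way as $y'$ but with independent noise, tag and mask. Write $[x]=(x,f(x;\hat\theta))$.

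**Proposition 5.2.** *The laws of $(s,[y],[y'],[u])$ and $(s,[y],[y'],[y''])$ are within $1/50$ in total variation.*

The decoder therefore treats an attached hub almost exactly as it treats a true mate.

**Theorem 5.3.** *For the parameters and the family of §5.1, every $b$-bit learner satisfies the following.*

*(i) If $\mathbb E\,\mathrm{FRR}\le1/4$ on every good distribution, then on some good distribution*
$$\mathbb E\,\mathrm{FAR}\ge\frac{c\,w}{\kappa\,n\,m_b\log n}.$$

*(ii) If $G\ge C\kappa\,n\,m_b\log n/w$, then $\mathbb E\,\mathrm{Err}_G>1/10$ on some good distribution.*

To compare the two theorems, call a distribution *admissible* for a family if some member has $\mathrm{FRR}\le1/50$ and $\mathrm{FAR}\le n^{-2}$. Consider all families of at most $2^w$ maps into $\{0,1\}^D$, and $b$-bit learners that see $n$ classes in total.

Let $\varepsilon^*$ be the infimum of the $\varepsilon$ for which every such family has a learner with $\mathbb E\,\mathrm{FRR}\le1/10$ and $\mathbb E\,\mathrm{FAR}\le\varepsilon$ on all admissible distributions. Let $G^*$ be the largest $G$ for which every such family has a learner with $\mathbb E\,\mathrm{Err}_G\le1/10$ on all admissible distributions.

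**Corollary 5.4 (storage law).** *For integers $7\le w\le n/C$, $D\ge C\log^3n$ and $b\ge1$,*
$$\frac{c\,w}{n\,m_b\log n}\le\varepsilon^*\le\frac{C\,w}{n\,m_b},\qquad\quad\frac{c\,n\,m_b}w\le G^*\le\frac{C\,n\,m_b\log n}w .$$

The constant $1/50$ is not the source of the difficulty. If $w\gtrsim\log n$, taking $\kappa\asymp\log n$ makes both error rates of $\theta^*$ polynomially small, at the cost of one more logarithm in Theorem 5.3.

### 5.3. Ablations

**Effect of discarding the proxies.** A method that deploys only a member of the family is a $1$-bit learner. Under the conditions of Corollary 5.4, its worst-case false accept rate is at least $cw/(n\log n)$. This holds for every training loss and every number of training proxies.

**Effect of model size.** Under the same conditions, guaranteeing a level $\varepsilon<cw/(n\log n)$ requires
$$b\gtrsim\frac{wD}{n\varepsilon\log n},$$
although an accurate network occupies only $w$ bits. At $\varepsilon\asymp w/n^2$, this is within a factor $O(\log n)$ of storing every training embedding.

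**Effect of alternating anchors.** Suppose that Algorithm 2 counts violations only between the training samples and one fixed set of $m$ anchors, drawn from further classes. Then more data eventually stops helping.

**Proposition 5.5.** *For each $m\ge1$ there are two real-valued maps and a distribution with the following properties. One map has $\mathrm{FAR}=0$ and $\mathrm{FRR}=1/(8m)$. The fixed-anchor variant has $\mathbb E\,\mathrm{FAR}\ge1/(64m^2)$ for every $n\ge8m$ and every budget $k\ge0$.*

On this instance, Algorithm 2 with $\varepsilon=0$ and fixed $\delta$ achieves $O(1/(nm))$, while examining the same order of pairs. This supports the re-initialization of proxies advocated in [14].

## 6. Conclusion

For the false accept constraint on unseen classes, stored proxies multiply the value of the training data, until there are about as many proxies as training classes. For binary embeddings of length at least $C\log^3n$, no other use of the same memory improves the worst case by more than a logarithmic factor. The lower bound uses a constructed family and large constants, and particular datasets may be much easier. It remains open to close the logarithmic gap, to treat shorter embeddings, and to bound retrieval methods that inspect the gallery jointly.

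## A. Appendix

Besides the inequalities of Hoeffding, Bernstein and Pinsker, we use two published results.

**Talagrand's inequality** ([23]; [1, Theorem 7.7.1]). Let $F$ be a nonnegative integer function of independent coordinates, which changes by at most $1$ when one coordinate changes. Suppose that whenever $F\ge\ell$ for an integer $\ell$, the values of at most $2\ell$ coordinates force $F\ge\ell$. Then, for integers $0\le a<\ell$,
$$\mathbb P(F\le a)\,\mathbb P(F\ge\ell)\le e^{-(\ell-a)^2/(8\ell)}\le e^{-(\sqrt\ell-\sqrt a)^2/8}. \tag{A.1}$$

**Entropic Brascamp–Lieb inequality** ([18]; see also [9]). Let $P_j$ be the orthogonal projections onto subspaces $E_j$ of a Euclidean space $E$. Suppose that $\sum_j\lambda_jP_j=\mathrm{Id}_E$ with $\lambda_j>0$. Write $\mathcal N_E$ for the standard Gaussian law on $E$. Then every law $Q$ on $E$ satisfies
$$\sum_j\lambda_j\,\mathrm{KL}\big((P_j)_\#Q\,\big\|\,\mathcal N_{E_j}\big)\le\mathrm{KL}(Q\,\|\,\mathcal N_E). \tag{A.2}$$

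### A.1. Proof for Lemma 4.1

For a negative pair, the shuffled list consists of the embeddings of $q$ independent samples from $\mu$. The positions of $x$ and $x'$ form a uniform pair, independent of that list. The kept pairs are determined by the list and are disjoint, so their expected number is at most $\bar\nu(\theta)$. This gives the first bound.

Suppose that a positive pair is matched by $\theta$ but is not kept. Then an earlier kept pair contains $x$ or $x'$. Let $e$ be the first such pair, and suppose that it joins $x$ to a proxy.

Delete $x'$ from the list. The scanning order of the remaining pairs is unchanged, and no pair containing $x'$ was kept before $e$. The scan therefore still keeps $e$, and so covers $x$.

The shortened list consists of $m+1$ independent samples from $\mu$, with $x$ in an independent uniform position. Its kept pairs cover at most $2\bar\nu(\theta)$ positions in expectation. Hence $x$ is covered with probability at most $2\bar\nu(\theta)/(m+1)$. Adding the same bound for $x'$ proves the claim. ∎

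### A.2. Proof for Proposition 4.2

*(i)* We use the disjoint occurrence argument of [12, 15]. Put $\lambda=N\varepsilon$ and $\nu=\nu(\theta;S)$. If $\lambda=0$, then $\nu=0$ almost surely, so assume $\lambda>0$.

Disjoint pairs are matched independently, and there are at least $\binom\nu j$ sets of $j$ disjoint matched pairs. Thus
$$\mathbb E\binom\nu j\le\binom Nj\varepsilon^j\le\frac{\lambda^j}{j!},$$
which gives $\mathbb E(1+t)^\nu\le e^{t\lambda}$ for $t\ge0$. Take $1+t=\sqrt{k/\lambda}$ and use $\log z\ge1-1/z$. By Markov's inequality,
$$\log\mathbb P(\nu>k)\le\sqrt{k\lambda}-\lambda-k\big(1-\sqrt{\lambda/k}\big)=-(\sqrt k-\sqrt\lambda)^2 .$$

*(ii)* Regard each positive training pair as one coordinate. Replacing a coordinate changes $R$ by at most $1$. The same holds for $\nu$, since deleting a vertex lowers a matching number by $0$ or $1$. A value of at least $\ell$ is forced by $\ell$ coordinates for $R$, and by $2\ell$ coordinates for $\nu$.

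Generate $(S,S')$ by drawing two candidates for each coordinate and assigning them to $S$ and $S'$ by independent fair coins. Condition on the candidates, which contain $4n$ points. Then $S$ and $S'$ have the same product law, and $\Theta$ induces at most $2^w$ functions $F(\theta;\cdot)$ on its support.

Fix one of these functions, and let $F_0$ be an integer median of it. For $t>0$, (A.1) shows that each of the events
$$\sqrt{F(\theta;S')}\ge\sqrt{F_0}+t/2,\qquad\sqrt{F(\theta;S)}\le\sqrt{F_0}-t/2$$
has probability at most $2e^{-t^2/32}$. Define
$$\Delta=\sup_\theta\Big(\sqrt{F(\theta;S')}-\sqrt{F(\theta;S)}\Big)_+ ,$$
to which $\bot$ contributes zero. A union bound gives $\mathbb P(\Delta\ge t)\le2^{w+2}e^{-t^2/32}$. Integrating,
$$\mathbb E\Delta^2\le32\big((w+2)\log2+1\big)\le100w .$$
Minkowski's inequality completes the proof. ∎

### A.3. Proof for Theorem 4.3

Since $S'$ is independent of $\hat\theta$, we have $\mathbb E\nu(\hat\theta;S')=T\,\mathbb E\bar\nu(\hat\theta)$. Also $\nu(\hat\theta;S)\le k$ always. Proposition 4.2(ii) gives
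$$\mathbb E\bar\nu(\hat\theta)\le\frac{(\sqrt k+10\sqrt w)^2}T=\binom q2\bar\varepsilon .$$
The samples that supply the proxies are independent of $\hat\theta$. Lemma 4.1, which also holds trivially for $\bot$, yields
$$\mathbb E\,\mathrm{FAR}\le\bar\varepsilon,\qquad\mathbb E\,\mathrm{FRR}\le\mathbb E\,\mathrm{FRR}(\hat\theta)+2(m+2)\bar\varepsilon .$$

By Proposition 4.2(i), $\theta^*$ is feasible in Step 2 with probability at least $1-\delta$. In that case $R(\hat\theta;S)\le R(\theta^*;S)$, and in any case $R(\hat\theta;S)\le n$. Hence
$$\mathbb ER(\hat\theta;S)\le n\big(\mathrm{FRR}(\theta^*)+\delta\big).$$
Finally, $\mathbb ER(\hat\theta;S')=n\,\mathbb E\,\mathrm{FRR}(\hat\theta)$, so Proposition 4.2(ii) with $F=R$ gives the stated bound. ∎

### A.4. Proof for Lemma 5.1

Probabilities in this proof include the hidden parameters. Squared distances are Hamming distances. For large $C$ and $C_1$, we have $\sqrt J\ge27L$ and $M\ge160L$.

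Two jointly Gaussian standard variables with correlation $t$ differ in sign with probability $\varphi(t)=\arccos(t)/\pi$, and $\varphi'\le-1/\pi$. Consider two Gaussian vectors with $D_0$ independent coordinate pairs of correlation $t$. Their codes should be matched if $t=\gamma$, and unmatched if $t\le\gamma/2$. Since $\beta^2=D_0\varphi(3\gamma/4)$, Hoeffding's inequality bounds the probability of either failure by
$$\exp\Big(-2D_0\big(\tfrac\gamma{4\pi}\big)^2\Big)=\exp\Big(-\frac{D_0}{8\pi^2J}\Big)\le n^{-10}. \tag{A.3}$$

*Positive pairs.* Equal samples are always matched. For the pair $y,y'$, a mask is switched on with probability at most $2/K$, whatever the hidden parameters. The vectors $v$ and $v'$ have correlation $\gamma$. Thus $\mathrm{FRR}(\theta^*)\le2/K+\psi(g)$, where $\psi\ge0$ and $\mathbb E\psi\le n^{-10}$ by (A.3).

*Negative pairs of ordinary samples.* Condition on the indices and signs of both classes, and on which member of each is drawn. The underlying Gaussian vectors have correlation $Z/J$, $\gamma Z/J$ or $\gamma^2Z/J$, where
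$$Z=\sum_{j\in[J]}\sigma_j\tilde\sigma_j\,\mathbb 1(i_j=\tilde\imath_j).$$
The summands are independent, centered and bounded by $1$, with variance $1/M$. Bernstein's inequality gives
$$\mathbb P\big(|Z|>\sqrt J/2\big)\le2\exp\Big(-\Big(\frac8M+\frac4{3\sqrt J}\Big)^{-1}\Big)\le2n^{-10}.$$
Otherwise the correlation is at most $\gamma/2$, and (A.3) applies. Masks can only increase the distance.

*Negative pairs containing a hub.* Under $\theta^*$, the last $D-D_0\ge2D_0$ coordinates of the hub's embedding are uniform and independent of the other sample. Since $\beta^2\le D_0/2$, the pair is matched with probability at most $e^{-D_0/4}\le n^{-10}$.

Therefore $\mathbb E\,\mathrm{FAR}(\theta^*)\le3n^{-10}$. Applying Markov's inequality to $\mathrm{FAR}(\theta^*)$ and $\psi$ at level $n^{-4}$ proves the lemma. ∎

### A.5. Proof for Proposition 5.2

The hub $u$ has code $\operatorname{sgn}(\sigma_jg_{j,i_j})$ and tag $(a,\theta^*_a)$, where $j$ and $a$ are independent and uniform. We replace its tag and then its code, at a cost of $1/100$ each.

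**Step 1: the tag.** With probability at least $1-nh/d=99/100$, no training class is a hub with first tag coordinate $a$. Given $a$ and this event, $\theta^*_a$ is uniform and independent of $(g,S)$. On the complementary event, replace the second coordinate of the tag of $u$ by a fresh uniform value.

This changes the experiment with probability at most $1/100$. Afterwards, the tags and masks of $y,y',u$ are independent and uniform. They are also independent of $(g,S)$ and of the variables that generate the three codes. Call them $\omega$, and condition on $\omega$ in Steps 2 to 4.

**Step 2: what the decoder knows.** Let $W$ consist of $s$ and the three bits saying whether $\hat\theta$ switches on the masks of $y,y',u$. The tuple $(s,[y],[y'],[u])$ is a function of $\omega$, $W$ and the three codes.

The variable $W$ has $b+3$ bits and is computed from $S$ and independent coins. The tags and masks in $S$ are independent of $g$, and the codes in $S$ have $2nD_0$ bits. Hence the mutual information satisfies
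$$I(g;W)\le\min\{b+3,\ 2nD_0\}\le4m_bD .$$

**Step 3: the entries used by one class.** Put $U_j=\sigma_jg_{j,i_j}$ and $U=(U_1,\dots,U_J)$. The index vector $\mathbf i$ and the sign vector $\boldsymbol\sigma$ are independent of $(g,W)$.

For a fixed index vector, adding $0,1,\dots,M-1$ to all its entries modulo $M$ selects $M$ disjoint, hence independent, groups of dictionary entries. Their mutual informations with $W$ sum to at most $I(g;W)$. Averaging over the index vector gives $I(U;W\mid\mathbf i,\boldsymbol\sigma)\le I(g;W)/M$.

The vector $U$ is standard Gaussian and independent of $(\mathbf i,\boldsymbol\sigma)$. Consequently,
$$I(U;W)\le I(U;W\mid\mathbf i,\boldsymbol\sigma)\le\frac{4m_bD}M . \tag{A.4}$$

**Step 4: one entry, given the sum.** The bound (A.4) is large, and conditioning on $v=\gamma\sum_jU_j$ makes the entries dependent. We use (A.2) to divide the information among them.

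Put $U_j^\circ=U_j-\gamma v$. Then $U^\circ$ is independent of $v$ and is standard Gaussian on
$$E=\Big\{(\zeta_1,\dots,\zeta_J)\in(\mathbb R^{D_0})^J:\ \sum_j\zeta_j=0\Big\}.$$
By this independence and the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U^\circ\mid W,v)\,\big\|\,\mathcal N_E\big)=I(U^\circ;W\mid v)\le I(U;W).$$

Let $\alpha_j=e_j-\frac1J\mathbf 1\in\mathbb R^J$ and $E_j=\{\alpha_j\otimes\zeta:\zeta\in\mathbb R^{D_0}\}$. We have $\|\alpha_j\|^2=1-1/J$, and $\sum_j\alpha_j\alpha_j^\top$ is the projection onto $\mathbf 1^\perp$. Therefore
$$\sum_j(1-1/J)P_j=\mathrm{Id}_E .$$
The projection $P_jU^\circ$ is an injective linear function of $U^\circ_j$, whose unconditional law is $\mathcal N(0,(1-\gamma^2)I)$. Applying (A.2) to each conditional law and using (A.4), we obtain
$$\frac1J\sum_j\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(U_j^\circ\mid W,v)\,\Big\|\,\mathcal N\big(0,(1-\gamma^2)I\big)\Big)\le\frac{4m_bD}{M(J-1)}\le\frac1{5000}.$$
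The last inequality holds for large $C_1$, because $J-1\ge D/(3000L)$.

**Step 5: the code.** Let $\tilde\xi$ be a fresh standard Gaussian vector. By Pinsker's and Jensen's inequalities, for uniform $j$ the laws of
$$(\omega,W,v,U_j)\qquad\text{and}\qquad\big(\omega,W,v,\ \gamma v+\sqrt{1-\gamma^2}\,\tilde\xi\big)$$
are within $1/100$ in total variation. Appending $v'$ preserves this bound, since it is computed from $v$ and independent noise. After this replacement, the third sample is generated exactly as $y''$ is. Together with Step 1, the total variation distance is at most $1/50$. ∎

### A.6. Proof for Theorem 5.3

We average over the hidden parameters. Note that $1/(100n)\le h\le1/100$, and that
$$\frac hM\ge\frac{c\,w}{\kappa\,n\,m_b\log n}. \tag{A.5}$$

*(i)* Swapping the two inputs of the decoder at random changes neither error rate, so we may assume that the decoder is symmetric. By Lemma 5.1, its average false reject rate is at most $1/4+4n^{-6}\le0.26$.

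With probability $(1-h)/2\ge0.495$, a positive pair consists of the two different members of an ordinary class. Hence $(y,y')$ is accepted with probability at least $0.47$. The same holds for $(y,y'')$. By Proposition 5.2, $(y,u)$ is accepted with probability at least $0.45$.

For a negative pair, consider the event that the first sample is the member $y$ of an ordinary class and the second is a hub attached to that class. This event has probability $\frac{1-h}2\cdot\frac h{2M}$ and is independent of the hidden parameters and of training. Given the event, the pair is distributed as $(y,u)$. The average false accept rate is therefore at least $h/(10M)$.

Distributions that are not good contribute at most $4n^{-6}$ to this average. For large $n$ this is at most $h/(20M)$, since $M=O(n\log n)$. So some good distribution has $\mathbb E\,\mathrm{FAR}\ge h/(20M)$, and (A.5) gives the claim.

*(ii)* With probability $(1-h)/4$, the query and its mate are the members $y$ and $y'$ of an ordinary class, in this order. Each distractor is an attached hub independently with probability $h/(2M)$. By (A.5), the assumption on $G$ gives $G\ge10M/h$ when $C$ is large. An attached hub then occurs with probability at least $1-e^{-5}>0.99$.

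Given these events, the query, its mate and the first attached hub are distributed as $(y,y',u)$. By exchangeability, $y''$ would outrank $y'$ with probability $1/2$. By Proposition 5.2, $u$ outranks $y'$ with probability at least $0.48$.

The average retrieval error is thus at least $\frac{0.99}4\cdot0.99\cdot0.48>0.11$. Removing the distributions that are not good leaves more than $1/10$. ∎

### A.7. Proof for Corollary 5.4

For $\kappa=7$ and large $n$, every good distribution is admissible. Theorem 5.3 then gives the lower bound on $\varepsilon^*$ and the upper bound on $G^*$.

For the other two bounds, run Algorithm 2 on $\lceil n/2\rceil$ classes with $\varepsilon=n^{-2}$, $\delta=1/100$ and
$$m=\min\{\lceil b/D\rceil-1,\ \lfloor n/2\rfloor-2\}.$$
Take the proxies from the remaining classes. The table has $mD+1\le b$ bits, and $m_b/3\le m+1\le m_b$. Hence $N\ge nm_b/24$ and $\bar\varepsilon=O(w/(nm_b))$.

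On an admissible distribution, Theorem 4.3 gives $\mathbb E\,\mathrm{FAR}\le\bar\varepsilon$ and
$$\mathbb E\,\mathrm{FRR}\le\big(\sqrt{0.03}+10\sqrt{2w/n}\big)^2+O(w/n)\le\frac1{20}$$
when $w\le n/C$. This bounds $\varepsilon^*$. By (3.2), $\mathbb E\,\mathrm{Err}_G\le1/10$ for all $G\le1/(20\bar\varepsilon)$, which bounds $G^*$. ∎

### A.8. Proof for Proposition 5.5

Let $\mathcal X=(0,1]\times\{0,1\}$ and $\beta=0$. For $x=(t,\iota)$, put $f(x;\theta_0)=t$ and $f(x;\theta_1)=(1-\iota)t$.

With probability $1/(4m)$ a class is *rare*. It is then uniform on two points $(t,1)$ and $(t',1)$, with $t,t'$ independent and uniform. Every other class is a single point $(t,0)$ with $t$ uniform. Then $\mathrm{FAR}(\theta_0)=0$ and $\mathrm{FRR}(\theta_0)=1/(8m)$. The map $\theta_1$ matches every positive pair. Almost surely, it matches a negative pair exactly when both samples are rare.

With probability at least $1/2$, none of the $m$ fixed anchors and $m$ proxies is rare. Independently, with probability at least $1-e^{-1}>1/2$, the map $\theta_0$ fails on some positive training pair.

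When both events occur, $\theta_1$ has no violation involving an anchor and is the unique minimizer of $R$. No proxy matches a rare sample, so the decoder accepts every negative pair of rare samples. Such pairs have probability $1/(16m^2)$. Therefore $\mathbb E\,\mathrm{FAR}\ge1/(64m^2)$. ∎
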